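# The Price of the Condition Number in Matrix Recovery: Dense Measurements versus Rank-One Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank-$r$ matrix of size $p\times p$ by algorithms that read their measurements in passes and have limited memory. Suppose that the memory suffices for Newton's method (about $p^2r^2$) but cannot hold dense Gaussian measurements (about $p^3r$). We show that, for accuracy $\epsilon$ and condition number $\kappa\le1/\epsilon$, the optimal number of measurement reads is

$$\Theta\left(pr\left[\min\left\{\frac{\log\kappa}{\log\log\kappa},\ r\log\Big(2+\frac{\log\kappa}{r\log r}\Big)\right\}+\log\log\frac1\epsilon\right]\right).$$

Hence the $\log\log(1/\epsilon)$ rate of Newton's method is optimal, and at high accuracy a guarantee that is free of the condition number costs a further factor $r$. The lower bound holds for all algorithms and any number of passes, and a one-pass algorithm matches it. With rank-one projections, the same memory gives $O(pr)$ reads for every $\kappa$.

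## 1 Introduction

### 1.1 Setup

Let $L_*\in\mathbb R^{p\times p}$ be an unknown symmetric matrix of rank at most $r$. We compare two standard ways of observing it:

$$y_i=\langle G_i,L_*\rangle\quad\text{(dense measurements)},\tag{1}$$

$$y_i=x_i^TL_*x_i\quad\text{(rank-one projections)}.\tag{2}$$

Here $i=1,\dots,m$, and $G_i\in\mathbb R^{p\times p}$ and $x_i\in\mathbb R^p$ have independent standard normal entries. In both models $m=O(pr)$ samples determine $L_*$ [2, 3, 5]. Work on algorithms has three further concerns.

**Storage.** These samples occupy about $p^3r$ words in model (1) and $p^2r$ words in model (2). This saving is a principal motivation for rank-one projections [2, 4]. But an algorithm need not store its samples, so the count alone does not prove that (2) is the better model.

**Conditioning.** Many nonconvex guarantees degrade with the condition number $\kappa$ of $L_*$. Soltani and Hegde [1] asked for *unconditional* guarantees, meaning those that do not involve $\kappa$. Their algorithms use $\widetilde O(pr^2\log(1/\epsilon))$ rank-one projections, in fresh batches.

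**Rate of convergence.** First-order methods take $\log(1/\epsilon)$ iterations. Second-order methods take $\log\log(1/\epsilon)$, but only after the error has fallen below the smallest nonzero singular value [10, 11, 12].

Can one algorithm avoid storing the data, converge at the second-order rate or faster, and be unconditional?

### 1.2 Our contributions

For dense measurements the answer is no, and we determine the tradeoff up to constant factors. Logarithms are to base 2. Put $\Lambda=\log(1/\epsilon)$, $H=\min\{\log\kappa,\Lambda\}$, and

$$\Gamma=\min\left\{\frac H{\log H},\ r\log\Big(2+\frac H{r\log r}\Big)\right\}+\log\Lambda .$$

We prove that $\Theta(pr\,\Gamma)$ reads are necessary and sufficient whenever the memory $S$, in bits, satisfies

$$Cp^2r^2\log(p/\epsilon)\ \le\ S\ \le\ c\,p^3r/\Gamma^3.\tag{3}$$

For fixed $r$ and $\epsilon$, this range runs from order $p^2\log p$ to order $p^3$. There are three consequences.

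1. Even for well-conditioned matrices, no algorithm improves on Newton's method by more than a constant factor.
2. The dependence on $\kappa$ is inherent. At high accuracy, unconditional recovery takes $\Theta(pr^2\log\log(1/\epsilon))$ reads. At high rank, second-order memory saves only a $\log\log(1/\epsilon)$ factor over first-order methods.
3. With the same memory, rank-one projections need fewer reads than dense measurements by a factor $\Omega(\Gamma)$.

To our knowledge, this is the first lower bound showing that the condition number affects every memory-bounded algorithm for matrix recovery.

**Table 1.** Measurement reads. Memory is shown up to a factor $\log(p/\epsilon)$.

| Measurements and method | Matrices | Memory | Reads |
|---|---|---|---|
| Rank-one, stored [2, 3] | any $\kappa$ | $p^2r$ | $O(pr)$ |
| Dense, stored [5] | any $\kappa$ | $p^3r$ | $O(pr)$ |
| Dense, projected gradient [6] | any $\kappa$ | $p^2$ | $O(pr\Lambda)$ |
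| Dense, optimal **[this paper]** | bounded $\kappa$ | range (3) | $\Theta(pr\log\Lambda)$ |
| Dense, optimal **[this paper]** | any $\kappa$; $r\ge\Lambda$ | range (3) | $\Theta(pr\Lambda/\log\Lambda)$ |
| Dense, optimal **[this paper]** | any $\kappa$; $r^5\le\Lambda$ | range (3) | $\Theta(pr^2\log\Lambda)$ |

### 1.3 Techniques

Suppose that the current error is $\alpha$, and let $\sigma$ be the smallest singular value of $L_*$ above $\alpha$. An algorithm can store the restriction of each measurement to the tangent space at its estimate. The discarded part acts as noise of size about $\alpha^2/\sigma$. So the number of correct digits, *counted from* $\sigma$, doubles with each batch. The doubling restarts whenever the error passes another singular value. Our algorithm follows this pattern.

Two obstacles arise in proving that all algorithms are limited in this way. (i) The memory can hold many whole measurements to high precision, so the algorithm does know something about very fine digits of $L_*$. (ii) After the first pass, the data are correlated with the memory.

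For (i), we allow the posterior to be concentrated, below a current scale, on a thin subset of each cell of a grid. The matrices consistent with a batch form a random curved surface. We show that this surface meets a fixed thin set in not much more than the expected proportion, with control of a moment of order $p^2$. Such a high moment is available because the variety of low-rank matrices, although of dimension $O(pr)$, does not concentrate near any linear space of dimension $cp^2$. Therefore $B$ bits about a batch thin the posterior at the next scale by only about $2^{O(B/p^2)}$.

For (ii), we view the batches as players in a communication protocol and use the product structure of its transcripts.

## 2 Related Work

Convex programs recover $L_*$ from $O(pr)$ measurements in both models [2, 3, 5]. Singular value projection [6] converges linearly in model (1). Soltani and Hegde [1] adapted it to model (2), and Foucart and Subramanian [7] obtained linear convergence from $O(pr)$ rank-one projections. Scaled gradient descent [8, 9] removes $\kappa$ from the linear rate of factored methods. Gauss–Newton methods converge quadratically near the solution [10, 11, 12]. Our algorithm alternates the tangent-space least-squares step of [10] with the step of [6]. What is new about it is the sharp global iteration count.

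Lower bounds of order $\log\log(1/\epsilon)$ are known for worst-case convex functions accessed through a second-order oracle [13]. They do not apply to algorithms that see the measurements.

The closest work concerns linear regression in $d$ unknowns with bounded memory. Building on Raz [14], Sharan, Sidford and Valiant [15] proved that one pass with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ samples for small $\epsilon$. A recent preprint [16] obtains the optimal $\Omega(d\log(1/\epsilon))$ for $O(d^2)$ bits. With about $d^2\log(1/\epsilon)$ bits, a linear problem is solved from one batch. For $d=pr$, that is where our range (3) begins, so our lower bound must come from nonlinearity. Multi-pass lower bounds for parity learning appear in [17, 18].

We borrow several ideas. Paying for a union bound over memory states with a high moment comes from the line of work [14, 15, 16]. Our treatment of passes is a pointwise form of the inequality between internal and external information cost [19]. Anti-concentration of a single rank-one tensor near a subspace was studied in [20, 21]. We prove the version that we need, for sums of rank-one matrices.

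## 3 Main Results

### 3.1 Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. Distances between matrices are Frobenius distances. The orthogonal projection onto a subspace $E$ is $\mathcal P_E$. The map $\mathcal P_r$ keeps the $r$ eigenvalues of largest magnitude of a symmetric matrix. The letters $c,C$ denote small and large positive absolute constants. Throughout,

$$4\le r\le cp,\qquad 4\le\kappa\le\infty,\qquad 2^{-p}\le\epsilon\le c .$$

**Definition 1 (Matrix class).** $\mathcal L(r,\kappa)$ is the set of symmetric $p\times p$ matrices of rank at most $r$ whose nonzero singular values lie in $[1/\kappa,1]$.

**Definition 2 (Memory-bounded recovery).** An algorithm with $S$ bits and $P$ passes reads $m$ samples $P$ times in the same order, making $Pm$ *reads*. At each read, its state in $\{0,1\}^S$ is replaced by an arbitrary measurable function of the state, the sample, the time, and a random string independent of the data. Its output $\widehat L$ is a function of the last state and the random string. It *recovers* $\mathcal L(r,\kappa)$ if $\Pr(\|\widehat L-L_*\|_2\le\epsilon)\ge2/3$ for every $L_*\in\mathcal L(r,\kappa)$.

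Samples are exact real numbers, and computation is free.

### 3.2 Algorithms and theoretical results

We begin with the algorithm, which combines a tangent-space step with singular value projection.

> **Algorithm 1 (TS-SVP).** Set $L_0=0$ and $m_0=\lceil Cpr\rceil$. For $i=0,\dots,K-1$:
>
> 1. Let $\Pi$ be the projection onto the kernel of $L_i$, and let $\mathcal T=\{B=B^T:\Pi B\Pi=0\}$.
> 2. Read $m_0$ new samples, storing only $y$ and the coordinates of $\mathcal P_{\mathcal T}G$ in an orthonormal basis of $\mathcal T$. Let $\widetilde L$ minimize $\sum(y-\langle G,B\rangle)^2$ over $B\in\mathcal T$.
> 3. Read $m_0$ new samples, accumulating $W=\widetilde L+\frac1{2m_0}\sum(y-\langle G,\widetilde L\rangle)(G+G^T)$.
> 4. Set $L_{i+1}=\mathcal P_r(W)$.
>
> Return $L_K$. Stored numbers are rounded to $O(\log(p/\epsilon))$ bits.

**Theorem 3 (Convergence of TS-SVP).** *Let $L_*\in\mathcal L(r,\infty)$ have nonzero singular values $\sigma_j$. If $\|L_i-L_*\|_2\le\alpha\le1$, then with probability at least $1-Ce^{-p}$,*

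$$\|L_{i+1}-L_*\|_2\le\max\Big\{\epsilon,\ \frac12\Big(\frac1r\sum_j\min\{\sigma_j,\alpha^2/\sigma_j\}^2\Big)^{1/2}\Big\}.$$

**Corollary 4.** *TS-SVP recovers $\mathcal L(r,\kappa)$ in one pass from $O(pr\,\Gamma)$ dense measurements, using $O(p^2r^2\log(p/\epsilon))$ bits.*

The next theorem is the core of the paper. Its hard matrices have $t$ clusters of singular values, each of which forces $h$ doublings of precision.

**Theorem 5 (Lower bound).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $1\le t\le r/4$ and $h\ge1$ be integers, let $T=th$, and let $\ell\ge C_0\log(2T)$ be an integer. Assume that*

$$\Lambda\ge4t\ell2^h,\qquad\log\kappa\ge2+4(t-1)\ell2^h,\qquad S\le c_0\,\ell\,p^3r/T^3 .$$

*Then every algorithm with $S$ bits that recovers $\mathcal L(r,\kappa)$ from dense measurements makes more than $prT/400$ reads.*

Optimizing $t$ and $h$ matches Corollary 4.

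**Theorem 6 (Main theorem).** *If $S\le c\,p^3r/\Gamma^3$, then every algorithm with $S$ bits that recovers $\mathcal L(r,\kappa)$ from dense measurements makes $\Omega(pr\,\Gamma)$ reads. Hence the optimal number of reads is $\Theta(pr\,\Gamma)$ throughout the range (3).*

In particular, an algorithm with this memory and only $O(pr)$ samples needs $\Omega(\Gamma)$ passes. Reusing samples saves at most a constant factor in reads over drawing fresh ones. At the two extremes of conditioning, the memory range extends up to $p^3r$.

**Corollary 7.** *Let $Cp^2r^2\log(p/\epsilon)\le S\le p^3r$. With dense measurements, the optimal number of reads for $\mathcal L(r,4)$ is $\Theta(pr\log\log(1/\epsilon))$. If $\Lambda\ge r^5$, the optimal number for $\mathcal L(r,\infty)$ is $\Theta(pr^2\log\log(1/\epsilon))$.*

The other side of the separation follows directly from known results.

**Proposition 8.** *From rank-one projections, $\mathcal L(r,\infty)$ can be recovered in one pass with $O(pr)$ reads and $O(p^2r\log(p/\epsilon))$ bits.*

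## 4 Discussion

The lower bound is proved without noise. It also holds under independent additive noise, which can be included in the random string. It treats the measurement matrices as data, so it does not cover designs that can be regenerated from a stored seed. Nor does it cover random access to the samples. We do not determine the optimal number of reads below the range (3).

## 5 Appendix

We use the following standard facts.

* For $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt{N'}+x)$ with probability at least $1-2e^{-x^2/2}$ [22, Corollary 5.35].
* For independent uniform entries of mean 0 and variance 1, they lie in $\sqrt N\pm(C\sqrt{N'}+x)$ with probability at least $1-2e^{-cx^2}$ [22, Theorem 5.39].
* A ball of radius $R$ in $\mathbb R^N$ has volume at most $(R\sqrt{2\pi e/N})^N$.

**Proof of Theorem 3.** We first ignore rounding. Let $\nu=\|\Pi L_*\Pi\|_F$. The matrix $L_*-\Pi L_*\Pi$ lies in $\mathcal T$, and $\dim\mathcal T\le pr$. So Step 2 is a linear regression for this matrix, with standard Gaussian design and $N(0,\nu^2)$ noise. With probability $1-Ce^{-p}$, the design has least singular value at least $\sqrt{m_0}/2$ and the noise has norm at most $2\sqrt{m_0}\,\nu$. Then $\Delta=L_*-\widetilde L$ satisfies $\|\Delta\|_F\le5\nu$.

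In Step 3, let $\zeta\in\mathbb R^{m_0}$ list the components of the measurement matrices along $\Delta/\|\Delta\|_F$. Then $W-L_*$ is the symmetric part of

$$\Big(\frac{|\zeta|^2}{m_0}-1\Big)\Delta+\frac{|\zeta|}{m_0}\|\Delta\|_F\,G^\perp,$$

where $G^\perp$ is a standard Gaussian matrix with its component along $\Delta$ removed. With probability $1-Ce^{-p}$, this has spectral norm $O(\sqrt{p/m_0})\|\Delta\|_F$. By the Eckart–Young theorem, $\|L_{i+1}-L_*\|_2\le2\|W-L_*\|_2$. If the constant in $m_0$ is large enough, this is at most $\nu/(4\sqrt{2r})$.

To bound $\nu$, write $L_*=L'+L''$, where $L'$ contains the eigenvalues of magnitude above $\alpha$. Then $L'=L_*(L')^+L_*$, where $+$ denotes the pseudoinverse. Also $\|\Pi L_*\|_2=\|\Pi(L_*-L_i)\|_2\le\alpha$. Hence

$$\nu\le\alpha^2\|(L')^+\|_F+\|L''\|_F\le\Big(2\sum_j\min\{\sigma_j,\alpha^2/\sigma_j\}^2\Big)^{1/2}.$$

Rounding adds at most $\epsilon/2$ to the error (Section 5.4). Bounding a sum of two terms by twice their maximum finishes the proof. ∎

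**Proof of Corollary 4.** We may assume $L_*\ne0$. Put $z_j=\log(1/\sigma_j)$, and define

$$u_0=0,\qquad u_{i+1}=u_i+D_i,\qquad4^{-D_i}=\frac1{4r}\sum_j4^{-|u_i-z_j|}.$$

By Theorem 3 and induction, $\|L_i-L_*\|_2\le\max\{\epsilon,2^{-u_i}\}$ unless a round fails. Moreover,

$$D_i\ge1+\min_j|u_i-z_j|\qquad\text{and}\qquad\sum_i4^{-D_i}\le1.\tag{4}$$

The second inequality holds because the $u_i$ are 1-separated, so that $\sum_i4^{-|u_i-z_j|}\le8/3$ for each $j$.

Let $N$ be the number of steps with $u_{i+1}\le H$. Jensen's inequality and (4) give $N4^{-H/N}\le1$. Thus $N=O(H/\log H)$.

For a second bound on $N$, call a step *long* if $D_i>b:=\frac12\log r$. By (4), at most $r$ steps are not long. The $z_j$ cut $[0,H)$ into at most $r+1$ intervals. By (4), a step starting in such an interval $[z,z+G)$ either leaves it or at least doubles $u_i-z$. After the first long step starting there, $u_i-z\ge b$. So at most $2+\log(1+G/b)$ long steps start in the interval. Summing and using concavity gives $N=O(r\log(2+H/(r\log r)))$.

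If $H<\Lambda$, then every $z_j\le H$, and $u_i-H+1$ at least doubles at each step beyond $H$. Hence $u_K\ge\Lambda$ for some $K=O(\Gamma)$. Since $\Gamma=O(p)$, the total failure probability is $O(pe^{-p})$. The memory bound is in Section 5.4. ∎

**Proof of Theorem 6.** Apply Theorem 5 with $\ell=\lceil C_0\log(2T)\rceil$. Since $\log(2T)\le h\log(2t)$, we have $4t\ell2^h\le C_14^ht\log(2t)$, where $C_1=8C_0$.

The choice $t=1$, $h=\lfloor\log_4(\Lambda/C_1)\rfloor$ meets the conditions on $\Lambda$ and $\kappa$. It gives $T=\Theta(\log\Lambda)$.

Both conditions also hold whenever

$$C_14^ht\log(2t)\le H.\tag{5}$$

If (5) fails for $t=h=1$, then $H=O(1)$ and the first choice suffices. Otherwise, take the largest $t\le r/4$ for which (5) holds with $h=1$, and then the largest $h$ for this $t$.

* If $t<\lfloor r/4\rfloor$, then $T=\Theta(H/\log H)$ and $T=O(r)$.
* If $t=\lfloor r/4\rfloor$, then $T=\Theta(r\log(2+H/(r\log r)))$. Also $T\log(2T)\le H$ by (5), so $T=O(H/\log H)$.

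In both cases $T$ is comparable to the minimum in the definition of $\Gamma$. So one of our two choices has $T=\Theta(\Gamma)$, and the memory condition of Theorem 5 holds when $c$ is small. ∎

**Proof of Corollary 7.** The upper bounds follow from Corollary 4. For the lower bounds, take $t=1$ and $t=\lfloor r/4\rfloor$ respectively. Set $h=\lfloor\frac16\log\Lambda\rfloor$ and $\ell=\lceil\max\{C_0,1/c_0\}T^3\rceil$. Then Theorem 5 permits $S=p^3r$. Since $t^4\le\Lambda^{4/5}$, the quantity $4t\ell2^h=O(t^4h^32^h)$ is at most $\Lambda$ when $\epsilon\le c$. ∎

**Proof of Proposition 8.** We use the following result of [2]. If $\beta_i,\gamma_i$, $i\le m'$, are independent standard Gaussian vectors and $m'\ge Cpr$, then with probability at least $1-e^{-cm'}$,

$$\frac1{m'}\sum_i|\beta_i^TB\gamma_i|\ge c\|B\|_F\qquad\text{for all }B\text{ of rank at most }2r.$$

For symmetric $B$ we have $x^TBx-x'^TBx'=(x+x')^TB(x-x')$, and $x+x'$ and $x-x'$ are independent. Pairing the samples therefore gives the same inequality for the measurements (2), with other constants.

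Store $O(pr)$ samples to precision $\epsilon p^{-C}$. Return any matrix in $\mathcal L(r,\infty)$ whose residuals on the stored samples are all at most $\epsilon/p$. With high probability $L_*$ is such a matrix, and the inequality puts every such matrix within $O(\epsilon/p)$ of $L_*$. ∎

### 5.1 Proof of Theorem 5

**The hard matrices.** Set

$$n=2\lfloor p/8\rfloor,\quad\rho=\lfloor r/4\rfloor,\quad g=\lfloor\rho/t\rfloor,\quad k=n\rho,\quad q=\lfloor n^2/32\rfloor,$$

$$\xi=2^{-\ell/4},\qquad\beta=2^{-\ell ng/64},\qquad z_j=4\ell(2^h-1)(j-1).$$

Our assumptions, with $C_0$ large, give

$$n\ge\frac p5,\quad k\ge\frac{pr}{40},\quad ng\ge\frac k{2t},\quad g\le\frac n{64},\quad q\ge\frac{p^2}{1000},\quad T\le p,\quad\xi\le\frac1{100T^2}.\tag{6}$$

The parameter is $\Theta=(\theta,w)$. Here $\theta\in\mathbb R^{n\times\rho}\cong\mathbb R^k$, and $w=(U_j,V_j)_{j\le t}$ with $U_j,V_j\in\mathbb R^{n\times g}$. All entries are independent and uniform on $[-\frac12,\frac12)$. Define

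$$M(w)=\sqrt{\frac{12}n}\sum_{j=1}^t2^{-z_j}U_jV_j^T,\qquad Z=\frac2{\sqrt n}\begin{pmatrix}\theta&0\\0&M(w)\end{pmatrix},\qquad L_*=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},$$

and pad $L_*$ with zeros to size $p\times p$. Its rank is at most $r$.

Let $\mathcal W$ be the set of $w$ for which $[U_1\cdots U_t]$ and $[V_1\cdots V_t]$ have all singular values in $\sqrt{n/12}\,[0.9,1.1]$. With probability $1-Ce^{-cp}$, we have $w\in\mathcal W$, and $\theta$ satisfies the same bounds. The nonzero singular values of $L_*$ then lie in $[2^{-z_t-2},1]$, so $L_*\in\mathcal L(r,\kappa)$.

It therefore suffices to show that an algorithm with at most $prT/400$ reads succeeds with probability below $1/2$ for this random $L_*$.

**Cells.** For an integer $s\ge0$, a *level-$s$ cell* specifies each entry of $\theta$ up to a dyadic interval of length $2^{-s}$. It specifies each entry of $U_j$ and $V_j$ up to a dyadic interval of length $2^{-\ell-(s-z_j)_+}$. Cells of different levels are nested, and each is a product $\mathcal C=\mathcal C^\theta\times\mathcal C^w$.

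Choose a representative in every $\mathcal C^w$, lying in $\mathcal W$ when possible. Let $w^{[s]}$ be the representative of the level-$s$ cell of $w$. For $w\in\mathcal W$, all the factors involved have spectral norm at most $\sqrt n$, so

$$\|M(w)-M(w^{[s]})\|_F\le7t\sqrt k\,2^{-s-\ell}\le\tfrac18\xi^2\sqrt k\,2^{-s}.\tag{7}$$

We use the levels

$$s_0=0,\qquad s_{i+1}=2s_i-z_j+4\ell\quad\text{for }(j-1)h\le i<jh.\tag{8}$$

Then $s_{(j-1)h}=z_j$, so $s_i\ge z_j$ in (8). Also $s_T=z_{t+1}\le\Lambda-\ell$.

**Blocks.** After rescaling, a label is the sum of a standard Gaussian linear measurement of $\theta$ and an independent one of $M(w)$. The rest of the measurement matrix is independent of these measurements and of $\Theta$. We include it in the random string and then fix that string.

Split the samples into consecutive blocks of $k_0=\lfloor k/4\rfloor\ge pr/200$, padding the last block with unread samples. We enlarge each block to $k$ measurements, of which the algorithm uses only the first $k_0$:

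$$y=a\theta+AM(w),\qquad a\in\mathbb R^{k\times k},\quad A\in\mathbb R^{k\times n^2}.$$

Here $M(w)$ is viewed as a vector. All rows of $A$ and the first $k_0$ rows of $a$ are independent standard Gaussians. The other rows of $a$ are $\sqrt k$ times an orthonormal basis of the orthogonal complement of those $k_0$ rows. Given $\Theta$, the blocks $\mathbf b=(a,A,y)$ are independent with a common law $\mu_\Theta$.

For a given block and $i<T$, let $\mathcal D_i$ be the event that

* $w\in\mathcal W$;
* all singular values of $a$ lie in $[\sqrt k/4,2\sqrt k]$;
* $|Av|\le2\sqrt k\,|v|$ for $v=M(w)-M(w^{[s_i]})$ and for $v=M(w)-M(w^{[s_{i+1}]})$.

Since $A$ is independent of $w$, this event has probability $1-Ce^{-cp}$.

For a cell $\mathcal C$, write $\Pr_{\mathcal C}$ for probability conditional on $\Theta\in\mathcal C$. A set is *$\eta$-thin at level $s$* if it occupies at most a fraction $\eta$ of every level-$s$ cell. We prove the following lemma in Section 5.3.

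**Lemma 9 (Equidistribution).** *Let $i<T$ and let $\mathcal C$ be a level-$s_i$ cell. There is a probability measure $Q$ on blocks such that, for every measurable set $R$ of blocks and every measurable $B\subseteq\mathcal C$ that is $\eta$-thin at level $s_{i+1}$,*

$$\Pr\nolimits_{\mathcal C}(\mathcal D_i,\ \mathbf b\in R)\le e^{3\xi k}Q(R),\tag{9}$$

$$\Pr\nolimits_{\mathcal C}(\mathcal D_i,\ \mathbf b\in R,\ \Theta\in B)\le e^{5\xi k}\big(\beta\,Q(R)+\eta\,Q(R)^{1-1/q}\big).\tag{10}$$

**The protocol.** Give each block to a player. The players simulate the algorithm, announcing its state at the end of each block in each pass. If $m>k_0$, there are at most $2Pm/k_0\le T$ messages. If $m\le k_0$, the single player simulates all passes and sends only the last state. After adding constant messages, we have exactly $T$ messages of $S$ bits.

Fix a sequence $\tau$ of initial messages. For each player $u$, let $R_u^\tau$ be the set of blocks on which that player sends each of its messages in $\tau$, given the preceding ones. The protocol produces $\tau$ exactly when every block lies in its set. So for independent blocks with arbitrary laws $Q_u$, the probability of $\tau$ is $\prod_uQ_u(R_u^\tau)$.

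Let $\tau_i$ consist of the first $i$ messages. Put

$$\delta=\frac1{100T},\qquad2^\lambda=2^{TS/q}e^{8\xi k}\delta^{-3}.$$

By (6) and the hypotheses,

$$T\lambda\le\frac{T^2S}q+12\xi kT+3T\log(100T)\le\Big(8\cdot10^4c_0+\frac1\ell+\frac{105}{C_0}\Big)\ell ng\le\frac{\ell ng}{64}\tag{11}$$

for suitable $c_0$ and $C_0$. Thus $2^{T\lambda}\beta\le1$.

Let $\mathcal C_i$ be the level-$s_i$ cell of $\Theta$, and define the event

$$\mathcal G_i=\big\{\Pr(\tau_i\mid\Theta)\le2^{i\lambda}\Pr(\tau_i\mid\mathcal C_i)\big\}.$$

It says that, within the current cell, the posterior density at $\Theta$ is at most $2^{i\lambda}$ times uniform. The event $\mathcal G_0$ is certain.

**The inductive step.** We claim that $\Pr(\mathcal G_i\setminus\mathcal G_{i+1})\le5\delta$.

Consider the player who sends message $i+1$, with block $\mathbf b$ and sets $R^\tau$. Let $\tau$ range over sequences of $i$ messages, and $\tau'$ over their extensions by one message. The sets $R^{\tau'}$ partition $R^\tau$. Let $\nu^\tau(\Theta)$ be the product of $\mu_\Theta(R_u^\tau)$ over the other players. Then

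$$\Pr(\tau\mid\Theta)=\nu^\tau(\Theta)\,\mu_\Theta(R^\tau),\qquad\Pr(\tau'\mid\Theta,\mathbf b)=\nu^\tau(\Theta)\,\mathbf 1[\mathbf b\in R^{\tau'}].\tag{12}$$

The event $\mathcal D_i$ fails for this block with probability at most $\delta$. Now condition on $\mathcal C_i=\mathcal C$, and take $Q$ from Lemma 9. We discard two further events.

(a) *$\mu_\Theta(R^{\tau_i})<\delta Q(R^{\tau_i})$.* Given $\Theta$, this has probability at most $\delta\sum_\tau\nu^\tau(\Theta)Q(R^\tau)=\delta$. The sum equals 1 because its terms are the transcript probabilities when $\mathbf b$ is drawn from $Q$.

(b) *$\mathcal D_i$ holds and $Q(R^{\tau_{i+1}})<\delta2^{-TS}e^{-3\xi k}$.* There are at most $2^{TS}$ sequences $\tau'$, so by (9) this has probability at most $\delta$.

On what remains of $\mathcal G_i\cap\mathcal D_i$, the realized $\tau$ and $\tau'$ satisfy

$$\nu^\tau(\Theta)\le\frac{2^{i\lambda}\Pr(\tau\mid\mathcal C)}{\delta\,Q(R^\tau)},\qquad Q(R^{\tau'})^{-1/q}\le\delta^{-1}2^{TS/q}e^{3\xi k}.$$

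For each $\tau'$, let $B_{\tau'}$ be the set of $\Theta\in\mathcal C$ with $\Pr(\tau'\mid\Theta)>2^{(i+1)\lambda}\Pr(\tau'\mid\mathcal C_{i+1})$. By Markov's inequality, it is $2^{-(i+1)\lambda}$-thin at level $s_{i+1}$. By (12) and (10), the probability that the remaining event occurs and $\mathcal G_{i+1}$ fails is at most

$$\sum_{\tau:\,Q(R^\tau)>0}\ \sum_{\tau'}\frac{2^{i\lambda}\Pr(\tau\mid\mathcal C)}{\delta\,Q(R^\tau)}\,Q(R^{\tau'})\,e^{5\xi k}\Big(\beta+2^{-(i+1)\lambda}\delta^{-1}2^{TS/q}e^{3\xi k}\Big).$$

We have $\sum_{\tau'}Q(R^{\tau'})=Q(R^\tau)$ and $\sum_\tau\Pr(\tau\mid\mathcal C)=1$. So the last display is at most $\delta2^{T\lambda}\beta+\delta\le2\delta$. Averaging over $\mathcal C$ proves the claim. It follows that $\Pr(\mathcal G_T)\ge0.95$.

**Conclusion.** If the algorithm succeeds, a rescaled submatrix $\widehat\theta(\tau_T)$ of its output satisfies $\|\widehat\theta-\theta\|_F\le\epsilon\sqrt k/2$. A ball of this radius in $\mathbb R^k$ has volume at most $(3\epsilon)^k$. By the definition of $\mathcal G_T$, (11), and $s_T\le\Lambda-\ell$,

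$$\Pr(\text{success},\ \mathcal G_T)\le2^{T\lambda}(3\epsilon2^{s_T})^k\le(3\cdot2^{\ell/64-\ell})^k\le0.01 .$$

The success probability is therefore at most $0.06$. ∎

### 5.2 Supporting lemma

The curvature of the low-rank variety enters only through the next lemma.

**Lemma 10.** *Let $n$ be even, let $0<u\le1/12$, and let $E\subseteq\mathbb R^{n\times n}$ be a subspace with $\dim E+ng\le n^2/8$. If $X,Y$ are independent and uniform on $[0,1)^{n\times g}$, then*

$$\Pr\big(\operatorname{dist}(XY^T,E)\le\tfrac12u^4n\sqrt g\big)\le2^{g+1}(12u)^{ng/8}.$$

*Proof.* **Linear maps.** Let $x$ be uniform on $[0,1)^n$. If a linear map $\Phi$ has at least $n/2$ singular values of size at least $\sigma$, then for every point $b$,

$$\Pr(|\Phi x-b|\le u\sigma\sqrt n)\le(12u)^{n/2}.\tag{13}$$

To see this, let the rows of $O$ be the top $n/2$ right singular vectors. The event confines $Ox$ to a ball of radius $u\sqrt n$, whose volume is at most $(6u)^{n/2}$. By the Cauchy–Binet formula, some maximal minor of $O$ has magnitude at least $2^{-n/2}$. Conditioning on the other coordinates of $x$ shows that $Ox$ has density at most $2^{n/2}$. This proves (13).

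**One column.** Let $F$ be a subspace of matrices with $\dim F\le n^2/8$. Call $x$ *degenerate for $F$* if the map $y\mapsto\mathcal P_{F^\perp}(xy^T)$ has at least $n/2$ singular values of size at most $u^3\sqrt n$. We claim that this has probability at most $(12u)^{n/2}$.

Otherwise, (13) lets us choose degenerate $x_1,\dots,x_{n/2}\in[0,1)^n$, each at distance more than $u\sqrt n$ from the span of its predecessors. For each $i$, choose orthonormal $y_{i1},\dots,y_{i,n/2}$ such that $Z_{il}=x_iy_{il}^T/\sqrt n$ is within $u^3$ of $F$.

There are $N=n^2/4$ matrices $Z_{il}$, each of norm at most 1. In lexicographic order, each is at distance more than $u$ from the span of its predecessors. Indeed, pair it with $\hat x_iy_{il}^T$, where the $\hat x_i$ are the Gram–Schmidt orthonormalization of the $x_i$. Hence the exterior product of the $Z_{il}$ has norm more than $u^N$.

Now split each $Z_{il}$ into its components in $F$ and $F^\perp$, and expand the exterior product. Terms with more than $N/2$ factors in $F$ vanish. So the norm is at most $2^Nu^{3N/2}\le u^N$, a contradiction.

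**All columns.** Let $x_l,y_l$ be the columns of $X,Y$, and put

$$E_l=E+\operatorname{span}\{x_{l'}y^T:\ l'>l,\ y\in\mathbb R^n\},\qquad0\le l\le g.$$

Call $l\ge1$ degenerate if $x_l$ is degenerate for $E_l$. Reveal $x_g,\dots,x_1$ in this order. By the claim, the probability of at least $g/2$ degenerate indices is at most $2^g(12u)^{ng/4}$. Fix an $X$ with fewer.

Let $\Pi_l$ be the projection onto $E_{l-1}\cap E_l^\perp$. Then

$$\operatorname{dist}(XY^T,E)^2=\sum_l\|\Pi_l(XY^T)\|_F^2,\qquad\Pi_l(XY^T)=\mathcal P_{E_l^\perp}(x_ly_l^T)+\sum_{l'<l}\Pi_l(x_{l'}y_{l'}^T).$$

On the event in the lemma, at most $g/4$ indices have $\|\Pi_l(XY^T)\|_F>u^4n$. So more than $g/4$ nondegenerate indices have $\|\Pi_l(XY^T)\|_F\le u^4n$. Reveal $y_1,\dots,y_g$ in this order. By (13), each such inequality has conditional probability at most $(12u)^{n/2}$. A union bound over sets of indices gives $2^g(12u)^{ng/8}$. ∎

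### 5.3 Verification of equidistribution

**Proof of Lemma 9.** Write $s=s_i$ and $s'=s_{i+1}$, and let $j$ be as in (8). Let $w_0$ be the representative of $\mathcal C^w$. Put

$$v(w)=M(w)-M(w_0),\qquad d=\sqrt{ng}\;2^{\ell-s'}.$$

By (6) and (7),

$$\sqrt k\,2^{-s'}\le\xi d/8,\qquad\text{and}\qquad|v(w)-v(w^{[s']})|\le\xi d/8\quad\text{for }w\in\mathcal W.\tag{14}$$

**Step 1: $v(w)$ avoids subspaces.** We show that if $w$ is uniform on $\mathcal C^w$ and $\dim E\le2q$, then

$$\Pr(\operatorname{dist}(v(w),E)\le d)\le\beta.\tag{15}$$

Fix all factors other than $U_j$ and $V_j$. Write $U_j=U^0+\gamma X$ and $V_j=V^0+\gamma Y$, where $\gamma=2^{-\ell-s+z_j}$ and $X,Y$ are uniform on $[0,1)^{n\times g}$. The terms of $v(w)$ that are constant or linear in $(X,Y)$ lie in a fixed subspace of dimension at most $2ng+1$. Add this subspace to $E$ to obtain $E'$. By (6), $\dim E'+ng\le n^2/8$.

The remaining term is $\sqrt{12/n}\,2^{-z_j}\gamma^2XY^T$. By (8), the event in (15) therefore implies $\operatorname{dist}(XY^T,E')\le\xi^4n\sqrt{g/12}$. By Lemma 10 with $u=\xi$, this has probability at most $2^{g+1}(12\xi)^{ng/8}\le\beta$.

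**Step 2: a block is nearly independent of $w$.** Put $\theta_0=\theta+a^{-1}Av(w)$, so that

$$y=a\theta_0+AM(w_0).$$

On $\mathcal D_i$, (7) gives $|\theta_0-\theta|\le\xi^2\sqrt k\,2^{-s}$. Hence $\theta_0$ lies in the set $\mathcal C^+$ of points within $\ell_1$-distance $\xi^2k2^{-s}$ of $\mathcal C^\theta$. Integrating $\exp(-2^s\operatorname{dist}_{\ell_1}(\cdot,\mathcal C^\theta)/\xi)$ over $\mathbb R^k$ shows that

$$\operatorname{vol}(\mathcal C^+)\le e^{\xi k}(1+2\xi)^k\operatorname{vol}(\mathcal C^\theta)\le e^{3\xi k}\operatorname{vol}(\mathcal C^\theta).$$

Given $(a,A,w)$, the point $\theta_0$ is uniform on a translate of $\mathcal C^\theta$. So the law of $(a,A,w,\theta_0)$, restricted to $\mathcal D_i$, is at most $e^{3\xi k}$ times the law in which $\theta_0$ is uniform on $\mathcal C^+$ and independent of $(a,A,w)$. Let $Q$ be the distribution of the block under the latter law. This proves (9).

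Fix $\theta_0$ and an $a$ with singular values in $[\sqrt k/4,2\sqrt k]$. Call $w\in\mathcal C^w$ a *hit* for $A$ if

$$w\in\mathcal W,\qquad|A(v(w)-v(w^{[s']}))|\le\xi d\sqrt k/4,\qquad(\theta_0-a^{-1}Av(w),\,w)\in B.$$

Let $f=f(a,A,\theta_0)$ be the fraction of $\mathcal C^w$ occupied by hits, and set $f=0$ for all other $a$. By (14), if $\mathcal D_i$ holds and $\Theta\in B$, then $w$ is a hit. By Hölder's inequality, the left side of (10) is at most

$$e^{3\xi k}\,\mathbb E_Q[\mathbf 1_Rf]\le e^{3\xi k}\Big(\beta Q(R)+Q(R)^{1-1/q}\big(\mathbb E_Q(f-\beta)_+^q\big)^{1/q}\Big).$$

It remains to show, for our fixed $a$ and $\theta_0$, that

$$\mathbb E_A(f-\beta)_+^q\le(e^{2\xi k}\eta)^q.\tag{16}$$

**Step 3: expanding the moment.** Draw $w_1,\dots,w_q$ uniformly from $\mathcal C^w$, independently of each other and of $A$. Let $E_l$ be the span of $v(w_{l'})$ and $v(w_{l'}^{[s']})$ over $l'\le l$. Let $\mathcal H_l$ be the event that $w_l$ is a hit and $\operatorname{dist}(v(w_l),E_{l-1})>d$.

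Given $A$ and $w_1,\dots,w_{l-1}$, the event $\mathcal H_l$ has probability at least $f-\beta$, by (15). Therefore

$$\mathbb E_A(f-\beta)_+^q\le\Pr(\mathcal H_1\cap\dots\cap\mathcal H_q).$$

Let $\mathcal F_l$ be generated by $w_1,\dots,w_l$ and the restriction of $A$ to $E_l$. Then $\mathcal H_1,\dots,\mathcal H_l\in\mathcal F_l$. So (16) follows once we prove

$$\Pr(\mathcal H_l\mid\mathcal F_{l-1})\le e^{2\xi k}\eta.\tag{17}$$

**Step 4: one factor.** Condition on $\mathcal F_{l-1}$ and on the level-$s'$ cell of $w_l$, with representative $w'$. Let $\Delta=\operatorname{dist}(v(w'),E_{l-1})$. By (14), $\mathcal H_l$ is impossible unless $\Delta\ge d/2$, so assume this.

Let $o$ be the unit vector along $\mathcal P_{E_{l-1}^\perp}v(w')$. Write $A=A_0+zo^T$, with $z=Ao$. Under our conditioning, $z$ is a standard Gaussian vector in $\mathbb R^k$, independent of $A_0$ and $w_l$. Condition also on $A_0$.

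For $w_l=w\in\mathcal W$, consider the point

$$\theta=\theta_0-a^{-1}\big(A_0v(w)+\langle o,v(w)\rangle z\big).$$

By (14), $\langle o,v(w)\rangle\ge(1-\xi/4)\Delta$. Write $\varphi_\omega$ for the density of $N(0,\omega I_k)$. The density of $\theta$, at the point corresponding to $z$, is then at most $e^{\xi k}\Delta^{-k}|\det a|\,\varphi_1(z)$.

Define the affine map $\psi(\theta')=(a(\theta_0-\theta')-A_0v(w'))/\Delta$, which does not depend on $w$. It satisfies

$$\Delta\,(\psi(\theta')-z)=a(\theta-\theta')+A(v(w)-v(w')).$$

Suppose that $w$ is a hit and that $\theta'$ lies in the same level-$s'$ cube as $\theta$. By (14), each term on the right has norm at most $\xi d\sqrt k/4$. Hence $|\psi(\theta')-z|\le\xi\sqrt k$. The Cauchy–Schwarz inequality gives $|x|^2/(1+\xi)\le|z|^2+|x-z|^2/\xi$ for every $x$, and so

$$\varphi_1(z)\le(1+\xi)^{k/2}e^{\xi k/2}\varphi_{1+\xi}(\psi(\theta'))\le e^{\xi k}\varphi_{1+\xi}(\psi(\theta')).$$

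The function $\chi=\Delta^{-k}|\det a|\,\varphi_{1+\xi}\circ\psi$ is a probability density on $\mathbb R^k$. We have shown that, restricted to hits, the density of $\theta$ on a level-$s'$ cube $I$ is at most $e^{2\xi k}\inf_I\chi$, uniformly in $w$. Since $B$ occupies at most a fraction $\eta$ of the product of $I$ with the cell of $w_l$, the conditional probability of a hit is at most

$$\sum_I\eta\,\operatorname{vol}(I)\,e^{2\xi k}\inf_I\chi\le e^{2\xi k}\eta .$$

This proves (17), and with it the lemma. ∎

### 5.4 Memory analysis of TS-SVP

Between reads, the algorithm stores the previous matrix $W$, the $m_0\times\dim\mathcal T$ design of Step 2 with its labels, the matrix $\widetilde L$, and the running sum of Step 3. It recomputes $L_i$ and the basis of $\mathcal T$ from the stored $W$. This is $O(p^2r^2)$ numbers. Except with probability $Ce^{-p}$ per round, all have magnitude $p^{O(1)}$. Rounding each to a multiple of $\epsilon p^{-C}$ therefore takes $O(\log(p/\epsilon))$ bits per number.

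The design has least singular value at least $\sqrt{m_0}/2$. So, for large $C$, rounding moves $\widetilde L$ by at most $\epsilon/p$ in Frobenius norm. The analysis of Step 3 applies to the rounded $\widetilde L$, and rounding the running sum moves $W$ by at most $\epsilon/p$. The error bound in the proof of Theorem 3 thus grows by $O(\epsilon/p)\le\epsilon/2$, as was used there.
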